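\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gd}{\mathcal{G}^{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\rn}[1]{\|#1\|_{(r)}}

\title{Optimal Extensions of Approximately Private Algorithms\\
and the Cost of a Promise for High-Dimensional Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

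\begin{abstract}
Many differentially private algorithms are designed under a promise about the input, such as a bound on the degrees of a graph, and then extended to all inputs. For pure differential privacy, an extension always exists and at most doubles $\eps$. We determine the corresponding cost for approximate differential privacy. Every algorithm that is $(\eps_0,\delta_0)$-private under a promise has an $(\eps,\delta)$-private extension with
\[
\eps=O\Big(\eps_0+\ln(1/\delta)\sqrt{\eps_0/\ln(1/\delta_0)}\Big),
\]
provided that $\eps_0\le 1$, that $\delta$ is polynomially small in $\eps_0$, and that $\delta_0\le\delta^2$. The bound does not depend on the promise, the input size or the output space, and it is tight up to a constant factor. In particular, an extension with constant loss in $\eps$ need not exist when $\delta_0$ is polynomial in $\delta$. For constant $\eps_0$, one always exists when $\delta_0$ is quasipolynomially smaller.

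We use the extension to release any $m$-dimensional statistic whose $\ell_2$ sensitivity is 1 under a promise. The error per coordinate is $O(\min\{\sqrt m/\eps,\ \ln(1/\delta)/\eps^{3/2}\})$, and we prove a matching lower bound for all algorithms. The general dimension-free bound given by earlier techniques is $O(\ln^{3/2}(1/\delta)/\eps^2)$. Both of our lower bounds hold for tabular data and for node privacy under a degree bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A differentially private algorithm~\cite{DMNS06} must protect every dataset, but it only has to be useful on the datasets that one expects to see. Designers exploit this difference in two steps. They first solve the problem under a \emph{promise} that the input is well behaved. They then define the algorithm on the remaining inputs in a way that keeps it private. The standard example is node privacy for graphs~\cite{BBDS13,KNRS13,CZ13,RS15}. Most graph statistics can change enormously when one vertex is added, but change little within the class of graphs of maximum degree at most $D$.

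This paper determines how much the second step costs under approximate differential privacy.

\paragraph{Promises and extensions.}
Let $X$ be a set of datasets with a symmetric neighbor relation, and let $d$ be the resulting shortest-path metric. A \emph{promise} is a nonempty set $H\subseteq X$. An algorithm is identified with its family of output distributions.

\begin{definition}[Privacy on a promise]\label{def:promise}
An algorithm with output distributions $(P_u)_{u\in H}$ is \emph{$(\eps_0,\delta_0)$-private on $H$} if, for all $u,v\in H$ and all events $S$,
\begin{equation}\label{eq:group}
P_u(S)\le e^{t\eps_0}\big(P_v(S)+t\delta_0\big),\qquad\text{where } t=d(u,v).
\end{equation}
\end{definition}

Inequality~\eqref{eq:group} is the usual group privacy guarantee. If $H$ is closed under deleting individuals, as a degree bound is, then it follows from ordinary $(\eps_0,\delta_0)$-privacy for neighbors within $H$.

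\begin{definition}[Extension]
An algorithm on $X$ is an \emph{extension} of an algorithm on $H$ if the two have the same output distribution on every $u\in H$. Let $\eps^*(\eps_0,\delta_0,\delta)$ be the infimum of all $\eps$ such that, for all $X$ and $H$, every algorithm that is $(\eps_0,\delta_0)$-private on $H$ has an $(\eps,\delta)$-differentially private extension.
\end{definition}

\paragraph{Why not extend the statistic?}
If the algorithm adds noise to a statistic $f$, it suffices to extend $f$ to $X$ without increasing its Lipschitz constant by much. The factor of increase is called the \emph{stretch}. Real-valued functions extend with stretch 1~\cite{McShane34}. Raskhodnikova and Smith~\cite{RS15} asked what happens for vector-valued statistics of graphs. They extended the degree list with stretch $3/2$, and showed that some statistics require stretch bounded away from 1. Recently, Aden-Ali et al.~\cite{ASSSU26} extended the weighted degree list with stretch 1, and Bobocea and Smith~\cite{BS26} removed the degree promise from noisy gradient descent. These constructions use the structure of the problem at hand. In general metric spaces, the stretch needed for vector-valued functions is unbounded (see~\cite{JLS86,NR17}).

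\paragraph{Extending the algorithm.}
Borgs, Chayes, Smith and Zadik~\cite{BCSZ18a,BCSZ18b} avoided this obstacle by extending the output distribution itself. They proved that $\eps^*(\eps_0,0,0)\le 2\eps_0$. Their theorem is now a standard tool for pure privacy (see~\cite{KZ26} for a recent use). It does not apply to the Gaussian mechanism or to algorithms analyzed by advanced composition, which are the main tools in high dimension.

For $\delta_0>0$, the only general method we know of moves the input to a nearby dataset in $H$ and privately accounts for the length of the move, using smooth sensitivity or propose-test-release~\cite{DL09}. Variants appear in~\cite{BBDS13,KNRS13,BGSUZ21,MDFL26}. A private test may accept inputs at distance about $\ln(1/\delta)/\eps$ from $H$, and two neighbors among these may be moved equally far apart. The method therefore needs $\eps_0\approx\eps^2/\ln(1/\delta)$, however small $\delta_0$ is. We are not aware of an earlier general improvement, or of a lower bound ruling out a constant-factor extension theorem.

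\subsection{Our Contributions}
Throughout, $L=\ln(1/\delta)$ and $L_0=\ln(1/\delta_0)$. We call $\delta>0$ \emph{small} if it is below a suitable absolute constant. We have not optimized any constants.

\paragraph{The Cost of Extension (Sections~\ref{sec:ext} and~\ref{sec:lb-general}).}
Our main result identifies $\eps^*$ as a function of all three of its arguments.

\begin{theorem}\label{thm:main}
Let $\delta$ be small, $\delta^{1/1000}\le\eps_0\le1$ and $0\le\delta_0\le\delta^2$. Then
\[
\eps^*(\eps_0,\delta_0,\delta)=\Theta\Big(\eps_0+L\sqrt{\eps_0/L_0}\Big).
\]
The lower bound holds for node privacy when $H$ is the class of graphs of maximum degree at most $D$, for a suitable $D$. It also holds for a promise on tabular datasets with at most $2\delta^{-1/2}$ rows.
\end{theorem}

When $\delta_0$ is polynomial in $\delta$, the cost is $\Theta(\sqrt{\eps_0L})$. Thus the direct analogue of the theorem of Borgs et al.\ is false, and testing and projecting is optimal in this regime. When $\delta_0$ is smaller, a new construction does better. It loses only a constant factor once $L_0=\Omega(L^2/\eps_0)$, and this threshold is optimal. The threshold does not involve the number of datasets or outputs, so the algorithm being extended may be far from every purely private one.

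\paragraph{Releasing High-Dimensional Statistics (Sections~\ref{sec:gauss} and~\ref{sec:lb-gauss}).}
The Gaussian mechanism allows any value of $\delta_0$, and the best choice turns out to be the threshold just described. The resulting error is optimal among all private algorithms, whether or not they are extensions.

\begin{theorem}\label{thm:stat}
Let $\delta$ be small, let $\delta^{1/1000}\le\eps\le L/1000$, and set
\[
\sigma^*=\min\big\{\sqrt m/\eps,\ \ L/\eps^{3/2}\big\}.
\]
\begin{enumerate}
\item For every promise $H$ and every 1-Lipschitz $f:H\to\ell_2^m$, some $(\eps,\delta)$-differentially private algorithm $\A$ on $X$ satisfies $\E\|\A(u)-f(u)\|_2=O(\sigma^*\sqrt m)$ for all $u\in H$.
\item Let $L\le m\le\delta^{-1/100}$. There are a promise $H$ and a 1-Lipschitz $f:H\to\ell_2^m$ such that every $(\eps,\delta)$-differentially private algorithm on $X$ has $\ell_2$ error $\Omega(\sigma^*\sqrt m)$ with probability at least $1/2$ on some $u\in H$. The promise can be of either kind in Theorem~\ref{thm:main}.
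\end{enumerate}
\end{theorem}

If privacy were needed only on $H$, noise $\sqrt L/\eps$ per coordinate would suffice. Testing and projecting requires $L^{3/2}/\eps^2$. In high dimension, the true answer is the geometric mean of the two. The upper bound applies to every algorithm that satisfies concentrated differential privacy on $H$, including adaptive compositions of Gaussian mechanisms (Corollary~\ref{cor:zcdp}).

\paragraph{Concentrated Privacy and Stretch (Section~\ref{sec:conseq}).}
Two consequences follow from the lower bound. First, concentrated privacy has no extension theorem of its own, with any finite loss. Second, some $\ell_2^m$-valued statistics of labeled bounded-degree graphs require stretch $\Omega(\sqrt{m/\log m})$. This nearly matches the bound $\sqrt m$ noted in~\cite{RS15}.

\paragraph{Limitations.}
Like the theorem of Borgs et al., our extension is information-theoretic, and we make no claim about running time. Our tabular lower bounds lie in the customary regime where $\delta$ is much less than one over the number of individuals. Our graph lower bounds do not, because they use very large graphs. We leave open whether promises that are closed under deletion are cheaper to remove in that regime.

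\section{Definitions}\label{sec:defs}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. For $\beta\in\cube$, the vector $\beta^i$ is $\beta$ with coordinate $i$ negated. The Laplace distribution $\Lap(\lambda)$ has density proportional to $e^{-|z|/\lambda}$.

\subsection{Metrics on Datasets and Privacy}
An algorithm on $X$ is \emph{$(\eps,\delta)$-differentially private} if $P_x(S)\le e^\eps P_y(S)+\delta$ for all neighbors $x,y$ and all events $S$. Applying this along a shortest path gives~\eqref{eq:group} with parameters $(\eps,\delta)$.

Two tabular datasets are neighbors if they differ in one row. In the set $\G$ of finite labeled graphs, neighbors differ by one vertex and its incident edges. Let $\Gd\subset\G$ consist of the graphs of maximum degree at most $D$. Any two graphs are joined by a shortest path that performs all deletions before all insertions. If the endpoints lie in $\Gd$, so does that path. Hence Lipschitz and privacy conditions on $\Gd$ need only be checked for neighbors. The same is true for a downward closed family of sets under the symmetric difference metric.

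\subsection{Basic Tools}

\paragraph{Envelopes and excess.}
For finite measures $\mu,\nu$, let $\|\mu\|$ be the total mass of $\mu$. The \emph{envelope} $\mu\vee\nu$ is the measure whose density is the pointwise maximum of the two densities. The \emph{excess} of $\mu$ over $\nu$ is
\[
\ex(\mu,\nu)=\sup_S\big(\mu(S)-\nu(S)\big)=\|\mu\vee\nu\|-\|\nu\|.
\]
It is increasing in $\mu$ and decreasing in $\nu$, and it satisfies the triangle inequality. Moreover, $\ex(\bigvee_i\mu_i,\nu)\le\sum_i\ex(\mu_i,\nu)$. For probability measures, it is the total variation distance. Inequality~\eqref{eq:group} says that $\ex(e^{-t\eps_0}P_u,P_v)\le t\delta_0$.

\paragraph{Concentrated privacy.}
An algorithm is \emph{$\rho$-zCDP on $H$} if the R\'enyi divergences satisfy $D_\alpha(P_u\|P_v)\le\alpha\rho\, d(u,v)^2$ for all $\alpha>1$ and $u,v\in H$. On $X$ or $\Gd$ it is enough to check neighbors~\cite{BS16}.

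\begin{lemma}[Bun and Steinke~\cite{BS16}]\label{lem:bs}
If $D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$, then $P(S)\le e^{\rho+2\sqrt{\rho L}}Q(S)+e^{-L}$ for all events $S$ and all $L>0$. Adding $N(0,\sigma^2I)$ to a 1-Lipschitz function into $\ell_2^m$ is $\frac1{2\sigma^2}$-zCDP.
\end{lemma}

\paragraph{Random signs.}
We use the following standard facts (see~\cite{BLM13}). If $Y$ is a sum of independent random signs whose coefficient vector has unit Euclidean norm, then $\Pr[Y\ge t]\le e^{-t^2/2}$ for $t\ge0$, and $\E e^{Y^2/4}\le\sqrt2$. If $\cI$ is a family of subsets of $[n]$, each of size at most $b$, and $\beta\in\cube$ is uniform, then
\begin{equation}\label{eq:massart}
w(\cI):=\E\max_{I\in\cI}\Big|\sum_{i\in I}\beta_i\Big|\le\sqrt{2b\ln(2|\cI|)}.
\end{equation}
Halfspaces cut out at most $(n+1)^{m+1}$ subsets of $n$ points in $\R^m$. If the points are i.i.d., then with probability at least $0.9$ the fraction of points in every halfspace is within $O(\sqrt{m\ln n/n})$ of its expectation.

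\section{Extensions of Approximately Private Algorithms}\label{sec:ext}

In this section we prove the following theorem and derive both upper bounds from it.

\begin{theorem}\label{thm:ext}
Let $0<\delta\le1/100$, $\eps_0>0$ and $\max\{4\eps_0,\delta\}\le\eta\le L/10$. Suppose that
\[
L_0\ge 26L+144L^2\eps_0/\eta^2 .
\]
Then every algorithm that is $(\eps_0,\delta_0)$-private on $H$ has a $(5\eta,\delta)$-differentially private extension.
\end{theorem}

For $x\in X$, let $r_x=d(x,H)$, and fix a nearest point $\pi(x)\in H$. Set $R=\lceil 2L/\eta\rceil\le3L/\eta$. Call $x$ \emph{near} if $r_x\le R$.

\subsection{Reducing to Inputs Near the Promise}
The first step is a form of propose-test-release~\cite{DL09}.

\begin{lemma}\label{lem:cutoff}
Let $\delta\le1/100$ and $0<\eta\le L/10$. Suppose that distributions $Q_x$ are given for all near $x$, such that $\ex(Q_x,e^{3\eta}Q_y)\le\delta/2$ for all near neighbors $x,y$, and $\ex(Q_u,P_u)\le\delta^2$ for all $u\in H$. Then $(P_u)_{u\in H}$ has a $(5\eta,\delta)$-differentially private extension.
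\end{lemma}

\begin{proof}
Let $g(t)=1/(1+e^{\eta(2t-R)})$. Both $g$ and $1-g$ change by a factor of at most $e^{2\eta}$ when $t$ changes by 1. Both $1-g(0)$ and $g(R)$ are at most $\delta^2$. Fix any output distribution $P_*$. Put $\tilde P_x=g(r_x)Q_x+(1-g(r_x))P_*$ if $x$ is near, and $\tilde P_x=P_*$ otherwise.

Near neighbors satisfy $\ex(\tilde P_x,e^{5\eta}\tilde P_y)\le\delta/2$. If exactly one of two neighbors is near, it is at distance $R$ from $H$, so the two distributions are within $\delta^2$ in total variation. Hence $\tilde P$ is $(5\eta,\delta/2)$-differentially private. For $u\in H$, replace $\tilde P_u$ by $P_u$. This changes each distribution by at most $2\delta^2$ in total variation, so the additive term grows by at most $2\delta^2(1+e^{5\eta})\le4\delta^{3/2}\le\delta/2$.
\end{proof}

\subsection{The Discounted Envelope}

It is instructive to see why the construction for pure privacy fails. That construction~\cite{BCSZ18b} applies McShane's formula to the log-density of each output. One version of it normalizes the envelope of all the measures $e^{-\eps_0d(x,u)}P_u$. When $\delta_0>0$, each $P_u$ may put mass $\delta_0$ on outputs of its own. These exceptional pieces add up over $H$ and can swamp the rest.

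One can instead take the envelope of a short list of the $P_u$, chosen so that it nearly dominates every single $P_u$ in a ball around $x$. But neighbors $x$ and $y$ may choose unrelated lists. To dominate the whole list of $x$, the list of $y$ must be more precise, and therefore longer. This cannot hold in both directions.

Our solution is to give every input a sequence of lists of increasing precision and to discount the $j$th by $e^{-\eta j}$. List $j$ of $x$ is then dominated by list $j+1$ of $y$. Because we combine the lists by a maximum rather than a sum, the sequence can stop as soon as the discount pushes the last list below the first. The number of lists is what determines how small $\delta_0$ must be.

\begin{algorithm}[ht]
\caption{Discounted Envelope}\label{alg:env}
\KwIn{a near dataset $x$, the distributions $(P_u)_{u\in H}$, and parameters $\eps_0,\eta,\delta$.}
Set $\gamma=\delta^2$ and $J=\lceil4R\eps_0/\eta\rceil$\;
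\For{$j=0$ to $J$}{
$B_j(x)\gets\{u\in H: d(x,u)\le r_x+2j\}$ and $C_j(x)\gets\{\pi(x)\}$\;
\While{some $u\in B_j(x)$ has $\ex\big(P_u,\bigvee_{v\in C_j(x)}P_v\big)>\gamma^{6j}$}{
add one such $u$ to $C_j(x)$\;}
$\nu_{x,j}\gets\bigvee_{v\in C_j(x)}P_v$\;
}
$\nu_x\gets\bigvee_{j=0}^Je^{-\eta j}\nu_{x,j}$\;
\Return $Q_x=\nu_x/\|\nu_x\|$\;
\end{algorithm}

The hypotheses of Theorem~\ref{thm:ext} give $1\le J\le R$ and
\begin{equation}\label{eq:params}
2\eps_0(R+J)\le\eta J,\qquad e^{\eta J}\le\gamma^{-2},\qquad 4R\le\gamma^{-1},\qquad\delta_0\le\gamma^{6J+7}.
\end{equation}
The first inequality holds because $2\eps_0R$ and $2\eps_0J$ are each at most $\eta J/2$. The second follows from $\eta J\le3L$, the third from $4R\le12L/\delta$, and the fourth from $J\le1+12L\eps_0/\eta^2$.

We first show that the lists are short, whatever the size of $H$.

\begin{lemma}\label{lem:short}
For every near $x$ and every $j\le J$, the loop stops with $|C_j(x)|\le\gamma^{-6j-3}$. Moreover,
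\begin{equation}\label{eq:dom}
\ex\big(e^{-2\eps_0(r_x+j)}\nu_{x,j},\,P_{\pi(x)}\big)\le\gamma^3.
\end{equation}
\end{lemma}

\begin{proof}
Each $u\in B_j(x)$ is within distance $2(r_x+j)\le4R$ of $\pi(x)$. By~\eqref{eq:group} and~\eqref{eq:params},
\begin{equation}\label{eq:one}
\ex\big(e^{-2\eps_0(r_x+j)}P_u,\,P_{\pi(x)}\big)\le4R\delta_0\le\gamma^{6J+6}.
\end{equation}
Suppose that the list currently has $k$ members. Each of them raised the mass of the envelope by at least $\gamma^{6j}$. On the other hand, summing~\eqref{eq:one} over the list shows that the mass is at most $e^{\eta J}(1+k\gamma^{6J+6})$. Therefore
\[
k\gamma^{6j}\le\gamma^{-2}+k\gamma^{6J+4}\le\gamma^{-2}+k\gamma^{6j}/2,
\]
so $k\le2\gamma^{-6j-2}\le\gamma^{-6j-3}$. Summing~\eqref{eq:one} over the final list gives~\eqref{eq:dom}.
\end{proof}

\begin{lemma}\label{lem:neighbors}
If $x$ and $y$ are near neighbors, then $\ex(\nu_x,e^\eta\nu_y)\le\gamma^2$.
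\end{lemma}

\begin{proof}
Let $j<J$. If $u\in B_j(x)$, then $d(y,u)\le r_x+2j+1\le r_y+2j+2$, so $u\in B_{j+1}(y)$. The stopping rule for $y$ gives $\ex(P_u,\nu_{y,j+1})\le\gamma^{6j+6}$. Summing over $C_j(x)$ and using Lemma~\ref{lem:short}, we get $\ex(\nu_{x,j},\nu_{y,j+1})\le\gamma^3$. Also, $e^{-\eta j}\nu_{y,j+1}\le e^\eta\nu_y$. Hence the measure $\nu_x^-=\bigvee_{j<J}e^{-\eta j}\nu_{x,j}$ satisfies
\[
\ex(\nu_x^-,e^\eta\nu_y)\le J\gamma^3.
\]
It remains to handle the last list. We have $\nu_x^-\ge P_{\pi(x)}$ and $\eta J\ge2\eps_0(r_x+J)$. Thus~\eqref{eq:dom} gives
\[
\ex(\nu_x,\nu_x^-)\le\ex\big(e^{-\eta J}\nu_{x,J},P_{\pi(x)}\big)\le\gamma^3.
\]
By the triangle inequality, $\ex(\nu_x,e^\eta\nu_y)\le(J+1)\gamma^3\le\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
We verify the hypotheses of Lemma~\ref{lem:cutoff}. Every $\nu_x$ has mass at least 1, and $\gamma^2\le\eta$. For near neighbors $x,y$, Lemma~\ref{lem:neighbors} therefore gives $\|\nu_y\|\le e^\eta\|\nu_x\|+\gamma^2\le e^{2\eta}\|\nu_x\|$. Using the lemma in the other direction, for every event $S$,
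\[
Q_x(S)\le\frac{e^\eta\nu_y(S)+\gamma^2}{\|\nu_x\|}\le e^{3\eta}Q_y(S)+\gamma^2.
\]
If $u\in H$, then $r_u=0$ and $\pi(u)=u$. Since $\eta\ge2\eps_0$, summing~\eqref{eq:dom} over $j$ gives $\ex(Q_u,P_u)\le\ex(\nu_u,P_u)\le(J+1)\gamma^3\le\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (upper bound)]
If $L_0\ge52L$, apply Theorem~\ref{thm:ext} with $\eta=\max\{4\eps_0,\,17L\sqrt{\eps_0/L_0}\}$. This value is $O(\sqrt L)$, so it is at most $L/10$ for small $\delta$.

If $2L\le L_0<52L$, projection suffices. Take $\eta=2\sqrt{\eps_0L}=O(L\sqrt{\eps_0/L_0})$ and $Q_x=P_{\pi(x)}$. The projections of near neighbors are at distance $t\le2R+1\le9L/\eta$. Hence $t\eps_0\le3\eta$, and $e^{t\eps_0}t\delta_0\le(9L/\eta)\delta^{1.7}\le\delta/2$ for small $\delta$. Now apply Lemma~\ref{lem:cutoff}.
\end{proof}

\subsection{From Approximate Privacy to the Gaussian Mechanism}\label{sec:gauss}

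\begin{corollary}\label{cor:zcdp}
Let $\delta\le1/100$ and $5\delta\le\eps\le L/2$. Every algorithm that is $\rho$-zCDP on $H$ with $\rho=\eps^3/(720000L^2)$ has an $(\eps,\delta)$-differentially private extension.
\end{corollary}

\begin{proof}
Set $\eta=\eps/5$, $\eps_0=\eps/20$ and $L_0=200L^2/\eps$. These values satisfy the hypotheses of Theorem~\ref{thm:ext}, and $\rho=\eps_0^2/(9L_0)$. We check~\eqref{eq:group} for a pair at distance $t$. If $t\eps_0\ge L_0$, its right side is at least 1. Otherwise,
\[
\rho t^2+2t\sqrt{\rho L_0}\le t\eps_0/9+2t\eps_0/3\le t\eps_0,
\]
and~\eqref{eq:group} follows from Lemma~\ref{lem:bs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat} (item 1)]
By Corollary~\ref{cor:zcdp}, the Gaussian mechanism with $\sigma=600L/\eps^{3/2}$ has an $(\eps,\delta)$-differentially private extension. Its expected error on $H$ is at most $\sigma\sqrt m$. Alternatively, add noise with density proportional to $\exp(-\eps\|z\|_2/20)$, as in~\cite{HT10}. This is $(\eps/20,0)$-private on $H$ and has expected error $20m/\eps$. It extends by Theorem~\ref{thm:ext}, or by~\cite{BCSZ18b}. Use the better of the two algorithms.
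\end{proof}

\section{A Statistic That Is Hard to Extend}\label{sec:hard}

Both lower bounds rest on one statistic. Inside the promise, an individual can change it only by spreading a bounded amount thinly over many coordinates. At distance $r$ from the promise, an individual controls an entire coordinate. To express this, define
\[
\rn{v}=\max\{\|v\|_1,\ r\|v\|_\infty\}\qquad(v\in\R^n).
\]

\begin{definition}\label{def:instance}
Let $n\ge2$ and $1\le r\le n$ be integers. An \emph{$(n,r)$-instance} consists of a promise $H\subseteq X$, a function $F:H\to[-1,1]^n$, and a random dataset $\xi_\beta\in X$ for each $\beta\in\cube$, such that:
\begin{enumerate}
\item[(a)] $\rn{F(u)-F(v)}\le7d(u,v)$ for all $u,v\in H$;
\item[(b)] every value of $\xi_\beta$ is within distance $r$ of some $u\in H$ with $F(u)=\beta$;
\item[(c)] for all $\beta$ and $i$, the datasets $\xi_\beta$ and $\xi_{\beta^i}$ can be coupled to be within distance 2.
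\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:instance}
For all such $n$ and $r$, there is an $(n,r)$-instance on tabular datasets with $n+r$ rows. There is also one with $X=\G$ and $H=\Gd$, for some $D$.
\end{theorem}

\begin{proof}[Proof for tabular data]
Let $\xi_\beta=(\beta_1,\dots,\beta_n,\bot,\dots,\bot)$. Let $u_\beta$ be obtained by replacing each of the $r$ blank rows by a row that contains all of $\beta$. Set $H=\{u_\beta:\beta\in\cube\}$ and $F(u_\beta)=\beta$. If $\beta$ and $\beta'$ differ in $t\ge1$ coordinates, then $d(u_\beta,u_{\beta'})=t+r$ and $\rn{\beta-\beta'}=2\max\{t,r\}$. This gives (a), and (b) and (c) are immediate.
\end{proof}

Placing a magnified copy of a space next to the original is a device from lower bounds for Lipschitz extension~\cite{JLS86,NR17}. The graph case is harder, because $F$ must remain Lipschitz after arbitrary deletions. We first build an instance whose promise is a downward closed family of sets, and then express that family as a degree bound. Section~\ref{sec:lb} uses only Definition~\ref{def:instance}.

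\subsection{A Cover of the Cube That Is Locally a Tree}
We use the $\mathbb Z_2$-homology cover, as in~\cite{AGS12}. Let $Z_0$ be a finite graph with edge set $E$, girth $g$ and a base vertex $o$. The vertices of the new graph $Z$ are the edge sets $z\in\{0,1\}^E$ whose set of odd-degree vertices is $\{o\}\triangle\{v\}$ for some vertex $v=v(z)$. Two such sets are adjacent if they differ in one edge.

Toggling an edge of $z$ gives a vertex of $Z$ exactly when that edge is incident to $v(z)$. Thus $z\mapsto v(z)$ is a covering map: it is a bijection between neighborhoods. A cycle in $Z$ projects to a closed nonbacktracking walk. That walk uses at least $g$ distinct edges, each an even number of times, so $Z$ has girth at least $2g$.

Start from the cube $\cube$ and repeat the construction until the girth exceeds $20n$. Call the result $Z_0$, and apply the construction once more to get $Z\subseteq\{0,1\}^E$. Let $\beta:Z\to\cube$ be the composed covering map. Let $\bar Z\subseteq[0,1]^E$ be the union of the edges of $Z$, drawn as segments, and extend $\beta$ linearly along them. Distances in $[0,1]^E$ are measured in $\ell_1$.

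For $z\in Z$, let $T_z$ be the ball of radius $7n$ around $z$ in $\bar Z$. \emph{This ball is a tree, and its path metric is the $\ell_1$ metric.} To see this, let $a\in Z\cap T_z$. The edge set $a\triangle z$ is too small to contain a cycle, and its set of odd-degree vertices is $\{v(z)\}\triangle\{v(a)\}$. So it is a path starting at $v(z)$, and every such path of length at most $7n$ arises. By the girth bound, two of these paths never meet again after they separate, which proves the claim.

\subsection{A Downward Closed Promise}
Let $U=(E\times\{0,1\})\cup(Z\times[r])$. We call the elements of $E\times\{0,1\}$ \emph{literals}, and the elements of $\{a\}\times[r]$ the \emph{tokens at $a$}. For $z\in Z$, define
\[
S_z=\{(e,z_e):e\in E\}\cup(Z\times[r]),\qquad A_z=S_z\setminus(\{z\}\times[r]).
\]
Let $\cH$ consist of all subsets of the sets $A_z$. The $A_z$ have a common size, and we define the \emph{depth} of $S\in\cH$ as $h(S)=|A_z|-|S|$.

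\begin{lemma}\label{lem:sets}
There is a function $F_0:\cH\to[-1,1]^n$ such that $F_0(A_z)=\beta(z)$ for all $z\in Z$, and $\rn{F_0(S)-F_0(S')}\le7|S\triangle S'|$ for all $S,S'\in\cH$.
\end{lemma}

The literals of $S$ determine a position in $\bar Z$, and its missing tokens indicate directions from that position. We average $\beta$ over $r$ steps in those directions. Averaging along a ray is the classical proof that trees have property~A~\cite{Yu00}.

\begin{proof}
We first consider sets of depth at most $n$. Let $S\subseteq A_z$ be one. When $h(S)<n$, let $S'$ denote $S$ with any one element removed.

\emph{The position.} Define $s\in[0,1]^E$ by $s_e=b$ if $(e,b)\in S$, and $s_e=1/2$ if $S$ contains neither literal of $e$. Then $\|s-z\|_1\le n/2$. For $y\in\bar Z$, let
\[
\phi_S(y)=\max_{a\in Z}\big(\|y-a\|_1-2\|s-a\|_1\big).
\]
We have $\phi_S(z)\le n/2$ and $\phi_S(y)\ge\|y-z\|_1-n$. So every minimizer $c$ of $\phi_S$ is within $3n/2$ of $z$. At $c$, the term indexed by $a$ is at most $2n-\|s-a\|_1$, while the maximum is at least $-n$. So every maximizing $a$ is within $3n$ of $s$, and lies in $T_z$.

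Let $y\ne c$ be a point of $T_z$. For some maximizing $a$, the path from $y$ to $a$ passes through $c$. Otherwise, a short step from $c$ towards $y$ would decrease $\phi_S$. Consequently,
\begin{equation}\label{eq:growth}
\phi_S(y)\ge\phi_S(c)+\|y-c\|_1.
\end{equation}
In particular, the minimizer $c=c(S)$ is unique. We have $|\phi_S-\phi_{S'}|\le1$ everywhere, so adding~\eqref{eq:growth} for $S$ and for $S'$ gives $\|c(S)-c(S')\|_1\le1$. Also $c(A_z)=z$, because $\phi_{A_z}(y)\ge\|y-z\|_1$ and $\phi_{A_z}(z)=0$.

\emph{Averaging in one direction.} For $a,c\in T_z$, let $\Gamma(t)$ travel at unit speed along the tree from $c$ to $a$ and then stay at $a$. Put
\[
\mu_a(c)=\frac1r\int_0^r\beta(\Gamma(t))\,dt.
\]
Along any path of length at most $r$, the vector $\beta$ changes by at most $2r$ in $\ell_1$ and 2 in $\ell_\infty$, hence by at most $2r$ in $\rn{\cdot}$. So $\rn{\mu_a(c)-\mu_{a'}(c)}\le4r$ for all $a,a'$. Moving $c$ a distance $\theta$ towards $a$ changes $\mu_a(c)$ by
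\[
\frac1r\int_0^\theta\big(\beta(\Gamma(t+r))-\beta(\Gamma(t))\big)\,dt,
\]
which has norm at most $2\theta$. Every path in a tree first moves towards $a$ and then away from it. Thus $\mu_a$ is 2-Lipschitz in $\rn{\cdot}$.

\emph{Averaging over missing tokens.} To each token missing from $S$, located at $a$, assign the weight
\[
\psi=\min\Big\{1,\Big(2-\frac{\|a-c(S)\|_1}{2n}\Big)_+\Big\}.
\]
At most $r+n\le2n$ tokens are missing. The $r$ tokens at $z$ are among them and have weight 1. Tokens of positive weight are within $4n$ of $c(S)$, and that whole ball lies in $T_z$. So the corresponding vectors $\mu_a(c(S))$ are defined and do not depend on the choice of $z$. Let $\Phi(S)$ be their weighted average. Then $\Phi(A_z)=\beta(z)$.

When the weights of fixed vectors $\mu$ change from $\psi$ to $\psi'$, their average $\bar\mu$ changes by $\sum(\psi'-\psi)(\mu-\bar\mu)/\sum\psi'$. Here this has norm at most $4r\sum|\psi'-\psi|/r$. If $S'$ is obtained by removing a token, the position is unchanged and $\sum|\psi'-\psi|\le1$. If it is obtained by removing a literal, each of at most $2n$ weights changes by at most $1/(2n)$, and each vector moves by at most 2. In both cases, $\rn{\Phi(S)-\Phi(S')}\le6$.

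Finally, set $F_0(S)=(1-h(S)/n)\Phi(S)$ if $h(S)\le n$, and $F_0(S)=0$ otherwise. Since $\rn{\Phi(S)}\le n$, removing an element changes $F_0$ by at most 7.
\end{proof}

\subsection{From Set Families to Degree Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:instance} for graphs]
Let $N=|U|$ and $D=N^22^N$. Build a graph whose vertices include $U$ as follows. For every subset $Q\subseteq U$ that is not in $\cH$, add $N^2$ vertices called the \emph{guards} of $Q$. Join each guard to all of $Q$ and to $D+1-|Q|$ new leaves of its own. For $S\subseteq U$, let $G_S$ be this graph with $U\setminus S$ deleted. If $S\in\cH$, then every guard has lost a neighbor, so $G_S\in\Gd$.

Now let $G$ be any labeled graph. A guard of $Q$ is \emph{broken for $u\in Q$} if $G$ lacks the edge from the guard to $u$, or an edge from the guard to one of its leaves. Let $b_u$ be the number of guards broken for $u$, and let $p_u(G)=(1-b_u/N)_+$. The vector $p(G)\in[0,1]^U$ has three properties.
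\begin{itemize}
\item It changes by at most 1 in $\ell_1$ between neighbors. A vertex $u\in U$ affects only $p_u$. A guard or a leaf changes each $b_u$ by at most 1. Other vertices have no effect.
\item $p(G_S)$ is the indicator vector of $S$. No guard is broken for $u\in S$, and all $N^2$ guards of $U$ are broken for $u\notin S$.
\item If $G\in\Gd$, the support $Q$ of $p(G)$ is in $\cH$. Otherwise, each of the $N^2$ guards of $Q$ lacks one of its $D+1$ edges, and so is broken for some $u\in Q$. Then some $u\in Q$ has $b_u\ge N$, contradicting $p_u>0$.
\end{itemize}
For $G\in\Gd$, define
\[
F(G)=\int_0^1F_0\big(\{u:p_u(G)>\theta\}\big)\,d\theta.
\]
Lemma~\ref{lem:sets} gives $\rn{F(G)-F(G')}\le7\|p(G)-p(G')\|_1$, which proves (a). Let $\xi_\beta=G_{S_z}$, where $z$ is uniform among the vertices of $Z$ that lie over $\beta$. Deleting $r$ vertices gives $G_{A_z}\in\Gd$, and $F(G_{A_z})=\beta$. This proves (b). The edges of $Z$ match the vertices over $\beta$ perfectly with those over $\beta^i$, and adjacent $z,z'$ have $|S_z\triangle S_{z'}|=2$. This proves (c).
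\end{proof}

\section{Lower Bounds}\label{sec:lb}

An algorithm that is accurate on the promise retains some accuracy on the datasets $\xi_\beta$, where it must hide every bit of $\beta$. We would like to apply group privacy by pushing one bit many times in the same direction, but a bit can be flipped only once. The next lemma provides a substitute. A set of coordinates taken from a small family contains about as many plus signs as minus signs, even if it is chosen after seeing $\beta$. So after each flip, about half of the relevant coordinates can still be flipped. The argument is related to fingerprinting~\cite{BUV14} and to the reduction to input-independent noise in~\cite{BDKT12}.

\begin{lemma}\label{lem:drift}
Fix an $(n,r)$-instance and an $(\eps,\delta)$-differentially private algorithm $\A$ on $X$. Let $\cI$ be a family of subsets of $[n]$. For each $\beta$ and each output $y$, let $I_0(\beta,y),\dots,I_k(\beta,y)\in\cI$ be sets, measurable in $y$, such that for all $j<k$,
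\[
\beta_i=1\ \text{ and }\ i\in I_j(\beta,y)\quad\Longrightarrow\quad i\in I_{j+1}(\beta^i,y).
\]
If $\beta$ is uniform and $y=\A(\xi_\beta)$, then
\[
\E|I_0|\le e^{2k\eps}\big(\E|I_k|+2k(w(\cI)+n\delta)\big).
\]
\end{lemma}

\begin{proof}
Let $W_\beta$ be the distribution of $\A(\xi_\beta)$. By property (c) and group privacy, whenever $\beta_i=1$,
\[
W_\beta\{y:i\in I_j(\beta,y)\}\le e^{2\eps}\big(W_{\beta^i}\{y:i\in I_{j+1}(\beta^i,y)\}+2\delta\big).
\]
Sum over all pairs $(\beta,i)$ with $\beta_i=1$ and multiply by $2^{1-n}$. This gives
\[
\E\sum_{i\in I_j}(1+\beta_i)\le e^{2\eps}\Big(\E\sum_{i\in I_{j+1}}(1-\beta_i)+2n\delta\Big).
\]
Hence $\E|I_j|\le e^{2\eps}(\E|I_{j+1}|+2w(\cI)+2n\delta)$. Iterate over $j$.
\end{proof}

\subsection{An Algorithm With No Good Extension}\label{sec:lb-general}

The algorithm releases a noisy sum of $F$ over a sparse random set of coordinates. Inside the promise, this set is very unlikely to catch much of one individual's influence, so little noise is needed. Outside the promise, each coordinate in the set is fully controlled by one individual.

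\begin{proof}[Proof of Theorem~\ref{thm:main} (lower bound)]
Randomized response with parameter $\eps_0$, applied to one bit of a table or to the parity of the number of vertices, is not $(\eps_0/2,\delta)$-differentially private. So $\eps^*\ge\eps_0/2$ in both settings. Let $\eps=10^{-4}L\sqrt{\eps_0/L_0}$. It remains to rule out $(\eps,\delta)$-private extensions when $\eps\ge\eps_0/2$.

\emph{Parameters.} Let $q$ be the largest power of 2 not exceeding $\delta^{-1/4}$, and set
\[
n=q^2,\qquad\ell=\ln q,\qquad r=\Big\lfloor\frac{\ell}{100\eps}\Big\rfloor,\qquad s=\Big\lceil\frac{2L_0}{\ell}\Big\rceil,\qquad\lambda=\frac{7s}{r\eps_0}.
\]
We have $\delta^{1/1000}/2\le\eps\le\sqrt L$. For small $\delta$, it follows that $\ell\ge L/5$ and $\ell/(200\eps)\le r\le q^{0.01}$. Also, $s\le11L_0/L=11\cdot10^{-8}L\eps_0/\eps^2$. Therefore $s/r\le11\cdot10^{-5}\eps_0/\eps$, which gives
\[
s\le r\qquad\text{and}\qquad\lambda\le\frac1{200\eps}\le\frac r\ell.
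\]
Take either $(n,r)$-instance from Theorem~\ref{thm:instance}. The tabular one has at most $2\delta^{-1/2}$ rows.

\emph{The algorithm.} Identify $[n]$ with $\mathbb F_q^2$. Let $\omega\subset[n]$ be the graph of a uniformly random polynomial of degree less than $s$. Then $|\omega|=q$, and any $s$ distinct points all lie in $\omega$ with probability at most $q^{-s}$. On input $u\in H$, output
\[
\Big(\omega,\ \sum_{i\in\omega}F_i(u)+\Lap(\lambda)\Big).
\]

\emph{Privacy on $H$.} Let $u,v\in H$ be at distance $t\ge1$, and let $a_i=r|F_i(u)-F_i(v)|/(7t)$. By (a), we have $a_i\in[0,1]$ and $\sum_ia_i\le r$. We bound $\Sigma=\sum_{i\in\omega}a_i$ as in~\cite{SSS95}. Let $\Pi$ be the sum of $a_{i_1}\cdots a_{i_s}$ over ordered tuples of distinct elements of $\omega$. If $\Sigma\ge s$, then $\Pi\ge\Sigma(\Sigma-1)\cdots(\Sigma-s+1)\ge1$. So
\[
\Pr[\Sigma\ge s]\le\E\Pi\le(r/q)^s\le q^{-s/2}\le\delta_0.
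\]
When $\Sigma<s$, the two sums differ by at most $7ts/r=t\eps_0\lambda$. Hence $P_u(S)\le e^{t\eps_0}P_v(S)+\delta_0$ for all events $S$. This implies~\eqref{eq:group}, and also the usual definition for neighbors within $H$.

\emph{No extension.} Suppose that $\A$ is an $(\eps,\delta)$-differentially private extension. For $\beta\in\cube$ and an output $(\omega,y)$, let $\zeta=y-\sum_{i\in\omega}\beta_i$. On an input $u\in H$ with $F(u)=\beta$, the event $|\zeta|\ge r$ has probability $e^{-r/\lambda}\le1/q$. By (b) and group privacy, on input $\xi_\beta$ it has probability at most
\[
e^{r\eps}(1/q+r\delta)\le2q^{-0.99}.
\]
For $0\le j\le r$, let $I_j=\omega$ if $\zeta>2j-r$, and $I_j=\emptyset$ otherwise. Flipping a coordinate in $\omega$ from $1$ to $-1$ increases $\zeta$ by 2, so Lemma~\ref{lem:drift} applies with $k=r$. We have $\E|I_0|\ge q/2$ and $\E|I_r|\le2q^{0.01}$. The family $\cI$ has at most $q^s+1$ members, so~\eqref{eq:massart} gives $w(\cI)\le q^{0.6}$. Since $n\delta\le1$, the lemma yields
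\[
q/2\le q^{0.02}\big(2q^{0.01}+2q^{0.01}(q^{0.6}+1)\big).
\]
This is false for small $\delta$.
\end{proof}

\subsection{Error for High-Dimensional Statistics}\label{sec:lb-gauss}

Here we compose $F$ with a random matrix. An average of $r$ distinct columns has length about $1/\sqrt r$, while a single column has length 1. This accounts for the factor $\sqrt r\approx\sqrt{L/\eps}$ by which the error exceeds that of the Gaussian mechanism.

\begin{proof}[Proof of Theorem~\ref{thm:stat} (item 2)]
Set
\[
n=\lfloor\delta^{-1/2}\rfloor,\qquad\ell=\ln n,\qquad k=\Big\lfloor\frac{\ell}{100\eps}\Big\rfloor,\qquad r=\min\{k,\lfloor m/\ell\rfloor\},\qquad\tau=k\sqrt{m/\ell}.
\]
For small $\delta$, we have $L/3\le\ell\le L/2$, $\ 1\le r\le k\le n^{0.01}$ and $2\ell\le m\le n^{0.03}$. Take either $(n,r)$-instance from Theorem~\ref{thm:instance}.

\emph{The matrix.} There is an $m\times n$ matrix $A$ with unit columns $a_1,\dots,a_n$ such that:
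\begin{enumerate}
\item[(i)] $\|Av\|_2\le4\rn{v}/\sqrt r$ for all $v\in\R^n$;
\item[(ii)] for every $\zeta\in\R^m$, at least $n/3$ columns have $\langle a_i,\zeta\rangle\ge0$;
\item[(iii)] if $\|\zeta\|_2\le\tau+2k$, at most $2n^{0.7}$ columns have $\langle a_i,\zeta\rangle\ge2k$.
\end{enumerate}
To see this, choose the entries independently and uniformly from $\{\pm1/\sqrt m\}$. The unit ball of $\rn{\cdot}$ is the convex hull of the vectors $v/r$, where $v\in\{0,\pm1\}^n$ has $r$ nonzero entries. There are at most $(2n)^r\le e^{2m}$ such $v$. For each, $\E\exp(m\|Av\|_2^2/(4r))\le2^{m/2}$, so $\Pr[\|Av\|_2^2>16r]\le2^{m/2}e^{-4m}$. A union bound gives (i) with probability at least $0.9$.

With probability at least $0.9$, the fraction of columns in every halfspace is within $n^{-0.4}$ of its expectation. In (ii), the expectation is at least $1/2$. In (iii), we have $\|\zeta\|_2\le2.5\tau$, so the expectation is at most
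\[
\exp\Big(-\frac{(2k)^2m}{2(2.5\tau)^2}\Big)=n^{-0.32}.
\]
Thus all three properties hold for some $A$.

\emph{The statistic.} Let $f=\frac{\sqrt r}{28}AF$. By (a) and (i), $f$ is 1-Lipschitz on $H$. Suppose that $\A$ is $(\eps,\delta)$-differentially private and that, for every $u\in H$, with probability at least $1/2$,
\begin{equation}\label{eq:toogood}
\|\A(u)-f(u)\|_2\le\tau\sqrt r/28.
\end{equation}
For $\beta\in\cube$ and an output $y$, let $\zeta=28y/\sqrt r-A\beta$. By (b) and group privacy, on input $\xi_\beta$,
\[
\Pr[\|\zeta\|_2\le\tau]\ge e^{-r\eps}/2-r\delta\ge n^{-0.01}/3.
\]
For $0\le j\le k$, let $I_j=\{i:\langle a_i,\zeta\rangle\ge2j\}$ if $\|\zeta\|_2\le\tau+2j$, and $I_j=\emptyset$ otherwise. Flipping $\beta_i$ from $1$ to $-1$ adds $2a_i$ to $\zeta$. This increases $\langle a_i,\zeta\rangle$ by 2 and $\|\zeta\|_2$ by at most 2, so Lemma~\ref{lem:drift} applies.

By (ii), $\E|I_0|\ge n^{0.99}/9$. By (iii), $\E|I_k|\le2n^{0.7}$. The sets $I_j$ are cut out by halfspaces, so~\eqref{eq:massart} gives $w(\cI)\le n^{0.6}$. The lemma yields
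\[
n^{0.99}/9\le n^{0.02}\big(2n^{0.7}+2n^{0.01}(n^{0.6}+1)\big),
\]
which is false for small $\delta$. Hence~\eqref{eq:toogood} fails with probability at least $1/2$ on some $u\in H$. Finally, $k=\Theta(L/\eps)$ and $r\ell=\Theta(\min\{L^2/\eps,m\})$, so
\[
\tau\sqrt r=\frac k\ell\sqrt{r\ell}\,\sqrt m=\Theta(\sigma^*\sqrt m).\qedhere
\]
\end{proof}

\subsection{Consequences for Concentrated Privacy and Stretch}\label{sec:conseq}

Corollary~\ref{cor:zcdp} starts from concentrated privacy and ends with approximate privacy. The change of definition cannot be avoided.

\begin{corollary}
Fix $\rho>0$. For every large $m$, there are $D$ and a 1-Lipschitz $f:\Gd\to\ell_2^m$ such that every $\rho$-zCDP algorithm on $\G$ has expected $\ell_2$ error $\Omega_\rho(m^{1/6}\sqrt m)$ on some graph in $\Gd$. In particular, for all $\rho_0,\rho>0$, some $\rho_0$-zCDP algorithm on some $\Gd$ has no $\rho$-zCDP extension.
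\end{corollary}

\begin{proof}
Take $L=m^{2/3}$ and $\eps=3\sqrt{\rho L}$. For large $m$, a $\rho$-zCDP algorithm is $(\eps,e^{-L})$-differentially private by Lemma~\ref{lem:bs}. Theorem~\ref{thm:stat} applies with $\sigma^*=\Theta_\rho(m^{1/6})$. In contrast, the Gaussian mechanism is $\rho_0$-zCDP on $\Gd$ with expected error at most $\sqrt{m/(2\rho_0)}$.
\end{proof}

\begin{corollary}
For every large $m$, there are $D$ and a function $f:\Gd\to\ell_2^m$ all of whose Lipschitz extensions to $\G$ have stretch $\Omega(\sqrt{m/\log m})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:stat} with $\eps=1/m$ and $\delta=m^{-1000}$, so that $\sigma^*=\sqrt m/\eps$. If $f$ has a $K$-Lipschitz extension, then the Gaussian mechanism releases it with expected error $O(K\sqrt{mL}/\eps)$. Hence $K=\Omega(\sqrt{m/L})$.
\end{proof}

Unlike the functions in the constant lower bound of~\cite{RS15}, this one depends on the vertex labels.

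\end{document}
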